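\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic}
\usepackage{algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fro}[1]{\|#1\|_{\mathrm F}}
\newcommand{\hW}{\widehat W}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Train}{Train}

\begin{document}

\title{Reading a Neutrally Imitating UAV Swarm Without Its Topology: A Sharp Double-Logarithmic Threshold on Dense Random Graphs}
\author{Claude}
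\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In an unmanned aerial vehicle (UAV) swarm that cooperates by neutral imitation, steady-state reports have no bias toward the truth when Byzantine nodes flip with probability one half, or when there is no attacker. Conformity-aware maximum a posteriori fusion is then blind. This paper asks how long a receiver that does not know the topology must listen before it can read the state sequence anyway, up to the unavoidable global sign. The setting is synchronous imitation on a static Erd\H{o}s--R\'enyi graph with $N\to\infty$ nodes and mean degree $k=N^{\gamma+o(1)}$, observed in steady state for at most polynomially many slots. Three results are established. First, for $1/2<\gamma<1$, reading the latest $n\to\infty$ slots without error has a sharp threshold at $k^2\ln\ln n/[2(1-2\varepsilon_*)^4]$ observed slots, where $\varepsilon_*\in(0,1/2)$ is the lower endpoint of the sensing-error distribution. A polynomial-time rule without pilots succeeds above the threshold, and every rule fails below it, even when given all earlier states. The threshold depends on neither the malicious ratio nor the mean sensing error. Second, for $0<\gamma<1/2$, every window of growing length can be read in full. Third, partial recovery of the topology requires at least order $k^2\ln(N/k)$ slots. A dense swarm therefore becomes readable while its links are still hidden.
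\end{abstract}

\section{Introduction}
A UAV swarm compensates for unreliable sensors by letting its members consult one another. Under imitation-based conformity, each UAV compares a neighbor's report with its own observation, infers whether that neighbor is honest, and copies the inferred strategy. Ren \emph{et al.} \cite{Ren} showed how Byzantine nodes exploit this rule. At zeroth order in the selection intensity, most normal UAVs end up misreporting exactly when the attack probability $P_a$ exceeds $1/2$. Their maximum a posteriori (MAP) rule predicts the resulting bias and decodes from it on either side of this boundary.

On the boundary there is no bias to use. If $P_a=1/2$, the evolutionarily stable state (ESS) has misinformation ratio $1/2$ for every malicious ratio $\beta$, and the two likelihoods compared by the MAP rule coincide. The same happens when $\beta=0$. The boundary thus contains both the attacker's best reply to that rule and the swarm that is not attacked at all.

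The information has not disappeared, however. A report tends to repeat the previous reports of its sender's neighbors if the state is unchanged, and to oppose them if the state has changed. The swarm acts as a differential cipher whose key is its topology. This raises the question of its unicity distance, in the spirit of Shannon \cite{Shannon}: \emph{how many slots must a fusion center, or an eavesdropper, hear before it can read the swarm without the key?}

This paper answers the question for synchronous zeroth-order imitation in steady state, on a static Erd\H{o}s--R\'enyi (ER) graph of mean degree $k=N^{\gamma+o(1)}$ with $0<\gamma<1$ and $\gamma\ne1/2$. Windows have at most polynomial length, and the sensing errors follow a fixed law with lower endpoint $\varepsilon_*\in(0,1/2)$. The contributions are listed below.
\begin{itemize}
\item Proving that, for $\gamma>1/2$, the listening time needed to read the latest $n\to\infty$ slots is asymptotically
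\begin{equation}\label{eq:Tstar}
T_*(n)=\frac{k^2\ln\ln n}{2(1-2\varepsilon_*)^4}.
\end{equation}
Theorem~\ref{thm:ach} gives an efficient rule that needs no pilots and no per-node information. Theorem~\ref{thm:conv} gives a matching converse that allows both.
\item Showing that, for $\gamma<1/2$, every window of growing length is readable in full (Theorem~\ref{thm:sparse}). The listening time thus jumps from arbitrarily slow growth to more than $N$ as $\gamma$ crosses $1/2$.
\item Showing that partial recovery of the links requires at least $(1-o(1))k^2\ln(N/k)/[2(1-2\varepsilon_*)^4]$ slots (Theorem~\ref{thm:links}). For $\gamma>1/2$, a receiver that first learns the topology therefore listens longer than necessary by a factor of order at least $\ln N/\ln\ln N$.
\end{itemize}

Section~\ref{sec:rel} discusses earlier work, and Section~\ref{sec:model} formulates the problem. Section~\ref{sec:dyn} analyzes the reports at the ESS. Section~\ref{sec:fus} constructs the fusion rules, Section~\ref{sec:lim} proves the lower bounds, and Section~\ref{sec:con} concludes.

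\section{Related Work}\label{sec:rel}
Three lines of research bear on the problem: Byzantine fusion, inference from voter dynamics, and classification with rare and weak features.

Blinding attacks and optimal fusion are well understood when normal sensors do not influence one another \cite{Marano,Abrardo}. Lin \emph{et al.} \cite{Lin} introduced herding through graphical evolutionary games, and \cite{RenA,Ren,RenB} developed this approach for UAV swarms. The rule of \cite{Ren} uses the marginal error probability of each report, so it has no signal in the regime studied here.

The closest work on dynamics is that of Du, Ha, and Sol\'e-Pi \cite{Du}. For the noiseless voter model on a directed ER graph, they proved that order $k^2\ln N$ effective rounds are necessary and sufficient for exact recovery of the graph. The lag-one pair score used below, and its separation into a martingale and a drift, follow their work. Benjamini, Helman Tov, and Zhukovskii \cite{Benjamini} studied what local observations of a noisy voter model reveal about the graph. In both papers the opinions are observed directly and the graph is the target. Here every slot is multiplied by an unknown sign, and the signs are the target.

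For independent Gaussian features, Donoho and Jin \cite{DJ} showed that classification can succeed when almost all selected features are false. In that regime the best threshold is twice the signal amplitude. This choice of threshold is borrowed here, and it is the source of the double logarithm in \eqref{eq:Tstar}. Related unlabeled problems include sparse clustering \cite{JKW} and mixed sparse regression \cite{AV}. Those results concern independent samples and do not give \eqref{eq:Tstar}. A swarm supplies one dependent trajectory, from which both the labels and the features must be learned, and a converse must exclude every use of that dependence.

\section{System Model and Problem Formulation}\label{sec:model}
\textbf{Network.} The undirected graph $G$ on $N$ UAVs contains each link independently with probability $p=k/N$, where $k=N^{\gamma+o(1)}$ and $\gamma\in(0,1)$ is fixed. Let $A$ be its adjacency matrix, $d_i$ its degrees, and $W_{ij}=A_{ij}/d_i$. For an isolated node put $W_{ii}=1$.

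\textbf{Sensing and attack.} The states $\theta^t\in\{\pm1\}$ are independent and uniform. UAV $i$ observes $u_i^t=\theta^t\eta_i^t$, where the signs $\eta_i^t$ are independent with means $\kappa_i=1-2\varepsilon_i$. Independently of $G$, the errors $\varepsilon_i$ are i.i.d.\ from a fixed law on $[0,1/2]$ whose support has minimum $\varepsilon_*\in(0,1/2)$. Each UAV is independently malicious with probability $\beta/(1+\beta)$, for a fixed $\beta\ge0$. A malicious UAV flips with probability $P_a=1/2$, so its reports are independent fair signs.

\textbf{Strategy update.} A normal UAV has a strategy $s_i^t\in\{\pm1\}$, where $+1$ means honest. In every slot it independently draws a node $J_i^t$ from row $i$ of $W$ and sets
\begin{equation}\label{eq:rule}
s_i^t=u_i^{t-1}\,r^{t-1}_{J_i^t},\qquad r_i^t=s_i^tu_i^t .
\end{equation}
The initial strategies are fixed arbitrarily. This is the death-birth rule of \cite{Ren} at selection intensity $\alpha=0$, applied once per slot by every normal UAV. Indeed, with a common error $\varepsilon$ and a fraction $\rho$ of misleading neighbors, it gives $\Prb(s_i^t=-1)=2\varepsilon(1-\varepsilon)+(1-2\varepsilon)^2\rho$.

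A UAV that follows \eqref{eq:rule} with $\kappa_i=0$ also emits independent fair signs. Malicious UAVs are therefore represented by $\kappa_i=0$ from now on. Write
\[
a_i=\kappa_i^2,\qquad a_*=(1-2\varepsilon_*)^2,\qquad \bar a=\E a_i>0 .
\]

\textbf{Receiver.} The receiver knows the model parameters but not $G$ or the individual $\kappa_i$. It hears $r^{t_0},\dots,r^{t_0+T}$, where $t_0\ge w:=\lceil\ln^2N\rceil$, so that the transient has passed. The slots $t_0<t\le t_0+T$ form the \emph{window}. To \emph{read $n$ slots} is to output, without error, the last $n$ transitions
\[
\sigma_t=\theta^t\theta^{t-1}.
\]
These determine the last $n+1$ states up to a common sign. Throughout, $n\to\infty$ and $n\le T\le N^{O(1)}$.

\textbf{Notation.} The symbols $\|\cdot\|$ and $\fro{\cdot}$ denote the Euclidean or operator norm and the Frobenius norm, and $\ip{\cdot}{\cdot}$ is the entrywise inner product. Set $\sgn0=1$. Positive constants $c,C$ may change between lines. An event holds with high probability (w.h.p.) if its probability is $1-o(1)$, and with overwhelming probability (w.o.p.) if it is $1-N^{-\omega(1)}$. Write $X\prec Y$, or $X=O_\prec(Y)$, if for every fixed $c>0$ one has $|X|\le N^cY$ w.o.p., uniformly in all indices. Such bounds survive polynomially many unions. For polynomially bounded variables they give moment bounds up to factors $N^{o(1)}$.

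\section{Report Dynamics at the Stable State}\label{sec:dyn}
This section shows that the swarm forgets quickly and that its reports are nearly isotropic. Let $x_i^t=\theta^tr_i^t$, which is $+1$ when the report is correct. By \eqref{eq:rule},
\begin{equation}\label{eq:x}
x_i^t=\eta_i^ts_i^t=\eta_i^t\eta_i^{t-1}x^{t-1}_{J_i^t},
\end{equation}
so the process $x$ is independent of $\theta$.

Call $G$ \emph{typical} if $\max_i|d_i-k|$ and $\|A-p\one\one^{\top}\|$ are at most $\sqrt k\ln N$. This holds w.o.p.\ by the scalar and matrix Bernstein inequalities \cite{Tropp}. With $\Pi=\one\one^{\top}/N$ and $H=W-\Pi$, a typical graph satisfies
\[
\|H\|\le\frac{3\ln N}{\sqrt k},\quad \|W\|\le1+o(1),\quad \|W_i\|^2\le\frac2k,
\]
where $W_i$ is row $i$. In this section a typical $G$ and the $\kappa_i$ are fixed.

\subsection{Loss of Memory}
Each sensing error enters \eqref{eq:x} in two consecutive slots, so a noisy observation does not by itself erase the past. It does so when nobody copies it.

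\begin{lemma}[Mixing]\label{lem:mix}
Two copies of the Markov chain $(s^t)$ with arbitrary initial states can be coupled to agree after $w$ steps w.o.p.
\end{lemma}
\begin{proof}
The update is $s_i^t=\eta_i^{t-1}\eta_j^{t-1}s_j^{t-1}$ with $j=J_i^t$. Generate $\eta_i^{t-1}$ as $+1$ with probability $\kappa_i$ and as a fair sign otherwise. Call $i$ \emph{reset} if the second case occurs and no node selects $i$ in this step. Its fair sign then appears only in $s_i^t$.

Use the same selections and cases in both copies, and the same noise at nodes that are not reset. Couple the fair signs at reset nodes so that the new strategies agree there. A disagreement at $i$ then requires that $i$ is not reset and that $J_i^t$ disagreed one step earlier. Independently of $J_i^t$ and the past, $i$ is reset with probability
\[
(1-\kappa_i)\prod_{l\sim i}(1-1/d_l)\ge2\varepsilon_*/3 .
\]
After $w$ steps some node disagrees with probability at most $N(1-2\varepsilon_*/3)^w$.
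\end{proof}

Up to $N^{-\omega(1)}$ in total variation, blocks of $x$ separated by more than $w$ slots are therefore independent, and the law of the window depends on neither $s^0$ nor $t_0\ge w$. From now on $s^0$ is uniform, $t_0=w$ unless stated otherwise, and all slot indices are at most $N^{O(1)}$.

With this start, $x$ and $-x$ have the same law. The sequences $\theta$ and $-\theta$ are thus indistinguishable, which is why reading is defined through transitions.

\subsection{Linear and Quadratic Statistics}
Let $\cF_t$ be generated by $s^0$ and by the noises and selections up to slot $t$. Let $\cG_t$ contain, in addition, the noises of all slots. For $t<0$ it contains only the noises. Put
\[
m^t=Wx^t,\quad D_t=\diag(\eta_i^t\eta_i^{t-1}),\quad D=\diag(a_i).
\]
Then \eqref{eq:x} becomes
\begin{equation}\label{eq:ar}
x^t=D_tWx^{t-1}+\xi^t .
\end{equation}
Given $\cG_{t-1}$, the coordinates of $\xi^t$ are independent and centered, range over intervals of length $2$, and have variances $1-(m_i^{t-1})^2$. This includes $t=0$ under the conventions $x^t=\xi^t=0$ for $t<0$ and $D_t=0$ for $t\le0$.

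For $\cG_{t-1}$-measurable $v$ and $B$, Hoeffding's inequality gives
\begin{equation}\label{eq:hoef}
\Prb\big(\ip{v}{\xi^t}\ge y\mid\cG_{t-1}\big)\le e^{-y^2/(2\|v\|^2)},\quad y>0 .
\end{equation}
Hence $\ip{v}{\xi^t}\prec\|v\|$ and, row by row, $\|B\xi^t\|\prec\fro B$. By the Hanson--Wright inequality \cite{RV}, for $y\ge1$ the form $\ip{\xi^t}{B\xi^t}$ deviates from its conditional mean by more than $y\fro B$ with probability at most $2e^{-cy}$. Finally, define
\[
\Theta_t=D_tm^{t-1}(x^{t-1})^{\top}-DW,\qquad L=\lceil2/\gamma\rceil .
\]

\begin{lemma}[Isotropy]\label{lem:iso}
For $t\ge0$ and $\cG_{t-L}$-measurable $v$ and $B$,
\begin{align}
\ip{v}{x^t}&\prec\|v\|,\quad\text{so that } m_i^t\prec k^{-1/2},\label{eq:lin}\\
\ip{x^t}{Bx^t}-\tr B&\prec(1+\sqrt N/k)\fro B.\label{eq:quad}
\end{align}
If $\gamma>1/2$, $t>L$, and $B$ is $\cF_{t-L-1}$-measurable, then
\begin{equation}\label{eq:theta}
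\ip{B}{\Theta_t}\prec\|B\|+k^{-1/2}\fro B .
\end{equation}
\end{lemma}
\begin{proof}
Set $P_0=I$ and $P_{j+1}=P_jD_{t-j}H$. These matrices depend only on the noises. Iterating \eqref{eq:ar} gives
\begin{align*}
x^t&=\sum_{j=0}^{L-1}P_j\xi^{t-j}+g^t,\\
g^t&=\sum_{j=0}^{L-1}P_jD_{t-j}\Pi x^{t-j-1}+P_Lx^{t-L}.
\end{align*}
The last term has norm at most $\|H\|^L\sqrt N\le1$. Moreover, $\|\Pi D_t\Pi\|=|\tr D_t|/N\le a_*+o(1)$ w.o.p. Applying $\Pi$ and \eqref{eq:hoef} yields
\[
\|\Pi x^t\|\le(a_*+o(1))\max_{t'<t}\|\Pi x^{t'}\|+O_\prec(1).
\]
Since $a_*<1$, it follows that $\|\Pi x^t\|\prec1$ and $\|g^t\|\prec1$. Now \eqref{eq:hoef} gives \eqref{eq:lin}.

For \eqref{eq:quad}, expand both copies of $x^t$. Terms containing $g^t$ are $O_\prec(\fro B)$ by Cauchy--Schwarz. Terms containing two different $\xi$'s obey the same bound, by \eqref{eq:hoef} applied to the later one. The term containing $\xi^{t-j}$ twice is within $O_\prec(\fro B)$ of its conditional mean. For $j\ge1$, that mean has modulus at most $\sqrt N\|H\|^2\fro B$. For $j=0$, it equals
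\[
\tr B-\sum_iB_{ii}(m_i^{t-1})^2=\tr B+O_\prec(\sqrt N\fro B/k).
\]

For \eqref{eq:theta}, apply \eqref{eq:quad} at slot $t-1$ to $W^{\top}D_tB$. Its Frobenius norm is at most $\|B\|+\|H\|\fro B$, and its trace is $\ip{B}{D_tW}$. Given $\cF_{t-2}$, the difference
\[
\ip{B}{(D_t-D)W}=\sum_i(\eta_i^t\eta_i^{t-1}-a_i)\ip{B_i}{W_i}
\]
is a sum of independent centered terms. It is $O_\prec(k^{-1/2}\fro B)$ by Hoeffding's inequality.
\end{proof}

\section{Topology-Free Fusion}\label{sec:fus}
This section first extracts weak estimates of the transitions from vote totals and then amplifies them. Split the nodes into fixed halves $U_1$ and $U_2$. By the law of large numbers, w.h.p.\ each half satisfies $\sum a_i\ge\bar aN/3$ and contains at least $cN$ nodes with $a_i>a'$, for each of the finitely many fixed levels $a'<a_*$ used below. Fix such $\kappa_i$, a typical $G$, and the sequence $\theta$. By the spectral bound on $A$, any $cN$ nodes span $\Omega(Nk)$ links.

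For estimates $\hat\sigma_t$, write $\ell_t=\hat\sigma_t\sigma_t$, which is $+1$ when the estimate is correct.

\subsection{Weak Estimates from Vote Totals}
Let $\Phi$ be the standard normal distribution function, put $q_0=(2\Phi(\bar a/4)-1)/4$, and define
\begin{equation}\label{eq:weak}
\hat\sigma_t^{(0)}=\sgn\Big(\sum_{i\in U_2}r_i^t\cdot\sum_{j=1}^Nr_j^{t-1}\Big).
\end{equation}

\begin{lemma}[Weak estimates]\label{lem:weak}
For any deterministic set $\cT$ of slots in the window with $|\cT|\to\infty$, the estimates \eqref{eq:weak} satisfy $\sum_{t\in\cT}\ell_t\ge q_0|\cT|$ w.h.p.
\end{lemma}
\begin{proof}
Let $X=N^{-1/2}\sum_jx_j^{t-1}$ and $b=N^{-1}\sum_{i\in U_2}(D_t)_{ii}$, so that $b\ge\bar a/4$ w.o.p. By \eqref{eq:ar}, and by \eqref{eq:lin} with $v=H^{\top}D_t\one_{U_2}$,
\[
\frac1{\sqrt N}\sum_{i\in U_2}x_i^t=\frac1{\sqrt N}\sum_{i\in U_2}\xi_i^t+bX+O_\prec(k^{-1/2}).
\]
The last two terms are $\cG_{t-1}$-measurable, and the first has conditional variance $1/2+o(1)$ w.o.p. The Berry--Esseen theorem therefore gives, w.o.p.\ on $\{X\ne0\}$,
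\[
\E[\ell_t\mid\cG_{t-1}]\ge2\Phi(\bar a|X|/4)-1-o(1).
\]
By the same theorem, w.o.p.\ the law of $X$ given $\cG_{t-2}$ is within $o(1)$ in Kolmogorov distance of a normal law with variance $1$. It gives mass $o(1)$ to $0$ and mass at least $0.31$ to $\{|X|\ge1\}$. Hence $\E[\ell_t\mid\cG_{t-2}]\ge1.2q_0$ w.o.p. The variables $\ell_t-\E[\ell_t\mid\cG_{t-2}]$ are bounded and are uncorrelated at lags of at least two. Chebyshev's inequality completes the proof.
\end{proof}

\subsection{Sparse Swarms}
A report may be copied by a neighbor and then copied back. This echo can be detected without knowing which neighbor returned it.

\begin{theorem}[Immediate readability]\label{thm:sparse}
Let $0<\gamma<1/2$, $T\to\infty$, and $T\le N^{O(1)}$. Then all $T$ slots can be read w.h.p.\ in $O(NT)$ operations.
\end{theorem}
\begin{proof}
With $B=D_tWD_{t-1}W$, equation \eqref{eq:ar} gives
\[
\ip{x^t}{x^{t-2}}=\ip{\xi^t+D_tW\xi^{t-1}}{x^{t-2}}+\ip{x^{t-2}}{Bx^{t-2}}.
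\]
Since $\fro B\le2\sqrt{N/k}$, \eqref{eq:hoef} and \eqref{eq:quad} show that this equals $\tr B+O_\prec(\sqrt N+Nk^{-3/2})$. The trace has mean $\sum_{i,j}a_ia_jW_{ij}W_{ji}\ge cN/k$. The noises of one node change it by $O(1/k)$, so its fluctuation is $O_\prec(\sqrt N/k)$ by the bounded-differences inequality.

For $\gamma<1/2$, every error term is smaller than $N/k$ by a power of $N$. Thus, w.o.p., $\sgn\ip{r^t}{r^{t-2}}=\sigma_t\sigma_{t-1}$ for all consecutive slots of the window. This determines the transitions up to one common sign. By Lemma~\ref{lem:weak}, w.h.p.\ the correct choice is the one positively correlated with \eqref{eq:weak}.
\end{proof}

\subsection{Dense Swarms}
For $\gamma>1/2$ the echo, of size $N/k$, is lost in noise of size $\sqrt N$. The receiver instead learns a weight for each pair of nodes.

Fix a smooth nondecreasing function $\varphi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Given a half $U$, a set $\cT$ of $\tau k^2$ slots, estimates $\hat\sigma_t$, and a constant $h>0$, put
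\begin{align}
Z_{ij}&=\frac1k\sum_{t\in\cT}\hat\sigma_t\big(r_i^tr_j^{t-1}+r_j^tr_i^{t-1}\big),\\
f(z)&=\varphi(z-4h\tau)-\varphi(-z-4h\tau).
\end{align}
The matrix $F=\Train(U,\cT,\hat\sigma,h)$ has entries $f(Z_{ij})$ for distinct $i,j\in U$ and zeros elsewhere. A new transition is estimated by $\sgn\ip{r^t}{Fr^{t-1}}$.

To see the reason for this choice, suppose that the estimates are correct. Then $Z_{ij}$ is roughly normal with variance $2\tau$. Its mean is about $2a_*\tau$ on the best links and about $0$ on nonlinks. For $h$ near $a_*$, the threshold keeps about a fraction $e^{-h^2\tau}$ of those links and $e^{-4h^2\tau}$ of all pairs. The squared signal divided by the noise variance is then about $e^{2h^2\tau}$, and reading $n$ slots requires this to exceed $\ln n$.

The main difficulty is that the estimates come from the same data as the scores. It is handled by estimating on one half of the swarm and training on the other.

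\begin{lemma}[Training]\label{lem:train}
Let $\gamma>1/2$, and let $\cT$ be a deterministic subset of the window with $\tau\to\infty$ and $\tau=O(\ln\ln N)$. Fix $q\in(0,1]$ and $0<h<qa_*$. Suppose that each $\hat\sigma_t$ depends only on reports before slot $t$ and on $(r_i^t)_{i\notin U}$, and that $\sum_{t\in\cT}\ell_t\ge q|\cT|$ w.h.p. Then, for some $c>0$, w.h.p.
\begin{equation}\label{eq:good}
\begin{gathered}
\|F\|\le N^{1-c},\qquad \fro F^2\le N^2e^{-4h^2\tau},\\
\ip{F}{DW}\ge N\tau^{-1}e^{-h^2\tau}.
\end{gathered}
\end{equation}
\end{lemma}
\begin{proof}
All time sums are over $\cT$. By \eqref{eq:ar},
\[
Z=Y+\frac1k\Big(\sum_t\ell_t\Big)(DW+W^{\top}D)+\Delta+\Delta^{\top},
\]
where $\Delta=k^{-1}\sum_t\ell_t\Theta_t$ and
\[
Y_{ij}=\frac1k\sum_t\ell_t\big(\xi_i^tx_j^{t-1}+\xi_j^tx_i^{t-1}\big).
\]

\emph{1) The remainder.} Let $M_t=\E[\ell_t\Theta_t\mid\cF_{t-L-1}]$, and let $B=M_t/\fro{M_t}$, with $B=0$ if $M_t=0$. By \eqref{eq:theta},
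\[
\E\fro{M_t}=\E\,\ell_t\ip{B}{\Theta_t}\le N^{o(1)}.
\]
The matrices $\ell_t\Theta_t-M_t$ are orthogonal in mean square at lags exceeding $L$, and $\E\fro{\Theta_t}^2\le N^{2+o(1)}/k$ by \eqref{eq:lin}. Since $1/2<\gamma<1$,
\begin{equation}\label{eq:delta}
\E\fro\Delta\le N^{o(1)}\big(k+N/\sqrt k\big)\le N^{-c}\sqrt{Nk}.
\end{equation}

\emph{2) Normal approximation.} Let $S$ be the vector of entries of $Y$ on at most four distinct unordered pairs in $U$. Let $\Gamma$ have independent $\mathcal N(0,2\tau)$ coordinates. The claim is that
\begin{equation}\label{eq:clt}
|\E\psi(S)-\E\psi(\Gamma)|\le N^{o(1)}/k
\end{equation}
whenever $\psi$ and its derivatives up to order three are $O(1)$.

Let $S_t$ be the partial sum up to slot $t$. Condition on $\cG_{t-1}$ and $(J_i^t)_{i\notin U}$. This determines $\ell_t$ and leaves the law of $(\xi_i^t)_{i\in U}$ unchanged. The increment at $t\in\cT$ is therefore centered and of size $O(1/k)$. Its covariance, multiplied by $k^2$, has diagonal entries $2+O_\prec(1/k)$. The entry for two disjoint pairs is zero, and the entry for pairs $ij$ and $il$ is $x_j^{t-1}x_l^{t-1}+O_\prec(1/k)$.

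Following Lindeberg, replace the increments, from last to first, by independent normal vectors of covariance $2I/k^2$. Let $\psi_t$ be $\psi$ averaged over the normal increments after $t$. By Taylor's theorem, the replacement at $t$ costs $N^{o(1)}k^{-3}$ plus a bounded number of terms
\[
k^{-2}\,\E\big[\psi_t''(S_{t-1})\,x_j^{t-1}x_l^{t-1}\big],\qquad j\ne l,
\]
where $\psi_t''$ is a second partial derivative. Changing $S_{t-1}$ to $S_{t-2}$ costs $O(k^{-3})$. In addition,
\[
\big|\E[x_j^{t-1}x_l^{t-1}\mid\cG_{t-2}]\big|=|m_j^{t-2}m_l^{t-2}|\prec1/k .
\]
Each slot thus costs $N^{o(1)}k^{-3}$, and summation proves \eqref{eq:clt}.

\emph{3) The three bounds.} Define $F^\circ$, $F^-$, and $F^+$ in the same way as $F$, with $Z$ replaced respectively by
\[
Y,\quad Y+q\tau k(DW+W^{\top}D),\quad Z-\Delta-\Delta^{\top}.
\]
The function $f$ is odd, nondecreasing, bounded, and Lipschitz. Hence $\fro{F-F^+}\le C\fro\Delta$, and $F^+\ge F^-$ entrywise w.h.p. Also, $F^+=F^\circ$ off the links of $G$. By \eqref{eq:delta} and $\fro W^2\le2N/k$, w.h.p.
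\begin{equation}\label{eq:compare}
\begin{gathered}
\fro{F-F^\circ}\le C\sqrt{Nk}\le N^{1-c},\\
\ip{F}{DW}\ge\ip{F^-}{DW}-N^{1-c}.
\end{gathered}
\end{equation}
Now apply \eqref{eq:clt} to products of entries. In $\tr(F^\circ)^4$, all but $O(N^3)$ terms involve four distinct pairs, and their normal counterparts have mean zero. Functions of two distinct pairs have covariance at most $N^{o(1)}/k$, and the entries of $DW$ sum to at most $N$. Therefore
\begin{gather*}
\E\tr(F^\circ)^4+\Var\big(\fro{F^\circ}^2\big)\le N^{4+o(1)}/k,\\
\Var\ip{F^-}{DW}\le N^{2+o(1)}/k.
\end{gather*}

It remains to evaluate two means. Let $\Gamma\sim\mathcal N(0,2\tau)$, and note that $e^{\tau}=N^{o(1)}$. Since $\E f(\Gamma)^2\le\Prb(|\Gamma|>4h\tau)\le e^{-4h^2\tau}$, \eqref{eq:clt} gives
\[
\E\fro{F^\circ}^2\le(1/4+o(1))N^2e^{-4h^2\tau}.
\]
Choose $a'\in(h/q,a_*)$. On the $\Omega(Nk)$ links in $U$ whose endpoints both have $a_i>a'$, the shift defining $F^-$ is at least $2h\tau$. Furthermore,
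\begin{align*}
\E f(\Gamma+2h\tau)&\ge\Prb(\Gamma\ge2h\tau+1)-\Prb(\Gamma\le-6h\tau)\\
&\ge c\,\tau^{-1/2}e^{-h^2\tau}.
\end{align*}
All other shifts are nonnegative and give nonnegative normal means. Thus $\E\ip{F^-}{DW}\ge cN\tau^{-1/2}e^{-h^2\tau}$. The Markov and Chebyshev inequalities, together with \eqref{eq:compare}, now give \eqref{eq:good}.
\end{proof}

\begin{lemma}[Decoding]\label{lem:dec}
Let $\gamma$, $\tau$, and $h$ be as in Lemma~\ref{lem:train}. If a deterministic matrix $F$ satisfies \eqref{eq:good}, then in each slot of the window $\sgn\ip{r^t}{Fr^{t-1}}\ne\sigma_t$ with probability at most
\begin{equation}\label{eq:err}
\exp\big(-e^{2h^2\tau}/(16\tau^2)\big)+N^{-\omega(1)}.
\end{equation}
If $F$ is instead computed from reports at distance at least $2w$ from $t$, then \eqref{eq:err} bounds the probability that \eqref{eq:good} holds and the estimate is wrong.
\end{lemma}
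\begin{proof}
The estimate is correct when
\[
\ip{x^t}{Fx^{t-1}}=\ip{F}{DW}+\ip{F}{\Theta_t}+\ip{\xi^t}{Fx^{t-1}}
\]
is positive. By \eqref{eq:theta}, the first two terms sum to at least $Ne^{-h^2\tau}/(2\tau)$ w.o.p. By \eqref{eq:quad}, w.o.p.
\[
\|Fx^{t-1}\|^2=\fro F^2+O_\prec(\|F\|\fro F)\le2N^2e^{-4h^2\tau}.
\]
Applying \eqref{eq:hoef} to the third term proves \eqref{eq:err}. In the second case, Lemma~\ref{lem:mix} shows that $F$ and $(x^{t-1},x^t)$ are independent up to $N^{-\omega(1)}$ in total variation.
\end{proof}

\subsection{The Fusion Procedure}
Algorithm~\ref{alg} trains twice. A short first stage turns the weak estimates into almost exact ones. The second stage uses most of the listening time. Working on half of the nodes costs only a constant factor in the signal-to-noise ratio, which does not affect \eqref{eq:Tstar}.

\begin{algorithm}[t]
\caption{Topology-free fusion for dense swarms}
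\label{alg}
\begin{algorithmic}[1]
\REQUIRE Reports, parameters $(k,\bar a,a_*,\delta)$, $T_*=T_*(n)$
\STATE Let $I$ be the first $\lfloor(1+\delta)T_*\rfloor$ slots of the window
\STATE Partition the window into $O(1/\delta)$ intervals, each containing at most $\delta T_*/8$ slots of $I$
\FOR{each interval $Q$}
\STATE Among the slots of $I$ at distance more than $2w$ from $Q$, let $\cT_1$ be the first $\lfloor\delta T_*/8\rfloor$ and $\cT_2$ the last $\lceil(1+\delta/2)T_*\rceil$
\STATE $F_1\leftarrow\Train(U_1,\cT_1,\hat\sigma^{(0)},q_0a_*/2)$
\STATE $\hat\sigma_t^{(1)}\leftarrow\sgn\ip{r^t}{F_1r^{t-1}}$ for $t\in\cT_2$
\STATE $F_2\leftarrow\Train(U_2,\cT_2,\hat\sigma^{(1)},(1-\delta/10)a_*)$
\STATE Output $\sgn\ip{r^t}{F_2r^{t-1}}$ for $t\in Q$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Achievability]\label{thm:ach}
Fix $\gamma\in(1/2,1)$ and $\delta\in(0,1)$. Let $n\to\infty$ and $n\le T\le N^{O(1)}$. If $T\ge(1+\delta)T_*(n)$, then Algorithm~\ref{alg} reads $n$ slots w.h.p.\ in $O(N^2T)$ operations.
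\end{theorem}
\begin{proof}
Fix an interval $Q$. At least $\delta T_*/4-O(w)>2w$ slots separate $\cT_1$ from $\cT_2$, and both stages have $\tau=\Theta(\ln\ln n)$. The estimate $\hat\sigma_t^{(0)}$ uses slot $t$ only through $U_2$. By Lemmas~\ref{lem:weak} and~\ref{lem:train}, $F_1$ therefore satisfies \eqref{eq:good} w.h.p. By Lemma~\ref{lem:dec} and Markov's inequality, w.h.p.\ only $o(|\cT_2|)$ of the estimates $\hat\sigma_t^{(1)}$ are wrong.

Each $\hat\sigma_t^{(1)}$ depends only on earlier reports and on $(r_i^t)_{i\in U_1}$. Lemma~\ref{lem:train} thus applies to $F_2$ with $q=1-\delta/20$. In this stage,
\[
2h^2\tau\ge\Big(1-\frac\delta{10}\Big)^2\Big(1+\frac\delta2\Big)\ln\ln n\ge\Big(1+\frac\delta5\Big)\ln\ln n .
\]
The bound \eqref{eq:err} is then at most $\exp(-(\ln n)^{1+\delta/6})+N^{-\omega(1)}$, which is $o(1/n)$. A union bound over the boundedly many trainings and the $n$ required slots proves correctness. Each interval costs $O(N^2T)$ operations.
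\end{proof}

\section{Limits of Every Receiver}\label{sec:lim}
This section first bounds what the reports reveal about the graph, and then converts that bound into a converse for reading. The $\kappa_i$ are fixed and known to the receiver, while $G$ is random.

\subsection{Information About the Topology}
Let $\widehat A^t$ and $\hW^t$ be the conditional means of $A$ and $W$ given $x^0,\dots,x^t$.

Given $G$, the event that $x$ follows a prescribed trajectory is an intersection of $N$ events, each involving the initial strategy, noises, and selections of a single node. Consequently, given $G$ and $x^0,\dots,x^t$, the coordinates of $x^{t+1}$ are independent, with means
\begin{equation}\label{eq:mu}
\mu_i^t=\kappa_i\zeta_i^tm_i^t,\qquad \zeta_i^t=\E[\eta_i^t\mid G,x^0,\dots,x^t].
\end{equation}
Here $\zeta_i^0=\kappa_i$, and Bayes' rule gives
\begin{equation}\label{eq:filter}
\zeta_i^{t+1}=\frac{\kappa_i+z}{1+\kappa_iz},\qquad z=x_i^{t+1}\zeta_i^tm_i^t .
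\end{equation}
In particular, $|\zeta_i^{t+1}-\kappa_i|\le2|m_i^t|$. For two signs with means $\mu'$ and $\mu$, the Kullback--Leibler and chi-square divergences of the first from the second satisfy
\begin{equation}\label{eq:kl}
\KL\le\chi^2=\frac{(\mu'-\mu)^2}{1-\mu^2}.
\end{equation}

\begin{lemma}[Posterior energy]\label{lem:post}
For $t\le N^{O(1)}$ and $i\ne j$,
\[
\E(\widehat A_{ij}^t)^2\le2p^2V_t,\qquad \E\fro{\hW^t}^2\le3V_t,
\]
where $V_t=\exp\big((2+o(1))a_*^2t/k^2\big)$.
\end{lemma}
\begin{proof}
Let $e=ij$, and condition on $G-e$, assuming that $G+e$ is typical. Let $P_1$ and $P_0$ be the laws of $x^0,\dots,x^t$ with and without $e$, and let $\Lambda=dP_1/dP_0$. Let $\mathcal O$ be the event that $|m_i^{t'}|$ and $|m_j^{t'}|$, computed in $G+e$, are at most $k^{-1/3}$ for all $t'<t$. By \eqref{eq:lin}, $\mathcal O$ holds w.o.p.\ under $P_1$.

Follow a trajectory for as long as these bounds hold. Deleting $e$ changes $m_i$ by $|x_j-m_i|/(d_i-1)\le(1+o(1))/k$. The map in \eqref{eq:filter} is $4$-Lipschitz for $|z|\le1/2$. The absolute change $y_{t'}$ in $\zeta_i^{t'}$ therefore satisfies $y_0=0$ and
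\[
y_{t'+1}\le8/k+4k^{-1/3}y_{t'},
\]
so $y_{t'}=O(1/k)$. As $\zeta_i=\kappa_i+o(1)$, the mean $\mu_i$ changes by at most $(a_*+o(1))/k$, and it is $o(1)$ under both laws. The same holds at $j$, and no other mean changes. Successive conditioning and \eqref{eq:kl} give
\[
\E_1[\Lambda1_{\mathcal O}]=\E_0[\Lambda^21_{\mathcal O}]\le\Big(1+\frac{a_*^2+o(1)}{k^2}\Big)^{2t}\le V_t .
\]

The posterior probability of $e$ given $G-e$ and the trajectory is $\pi_e=p\Lambda/(1-p+p\Lambda)$. Averaging also over $G-e$, and bounding $\pi_e$ by $1$ in the exceptional cases, yields
\[
\E\pi_e^2=\E[A_{ij}\pi_e]\le\frac{p^2V_t}{1-p}+N^{-\omega(1)}.
\]
Jensen's inequality proves the first bound. The second follows because $0\le W_{ij}\le(1+o(1))A_{ij}/k$ on typical graphs and $N^2p^2=k^2$.
\end{proof}

\begin{theorem}[The links stay hidden]\label{thm:links}
Fix $\gamma,\delta\in(0,1)$, and let
\[
T\le(1-\delta)\frac{k^2\ln(N/k)}{2(1-2\varepsilon_*)^4}.
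\]
Any list of at most $Nk$ pairs computed from the observed reports contains $o(Nk)$ links in expectation, even if all states and all $\kappa_i$ are known.
\end{theorem}
\begin{proof}
Reveal $x^0,\dots,x^{w+T}$. By Cauchy--Schwarz and Lemma~\ref{lem:post}, the expected number of listed links is at most
\[
\big(Nk\cdot N^2p^2V_{w+T}\big)^{1/2}\le Nk\,(k/N)^{\delta/2-o(1)}.\qedhere
\]
\end{proof}

\subsection{The Reading Threshold}
Lemma~\ref{lem:post} does not yet limit reading, because the posterior graph is correlated with the latest reports. The echo in Theorem~\ref{thm:sparse} shows that this correlation can be decisive. For $\gamma>1/2$ it is removed by finding a stretch of slots over which the posterior barely moves, and replacing the swarm there by a chain with a frozen posterior.

\begin{theorem}[Converse]\label{thm:conv}
Fix $\gamma\in(1/2,1)$ and $\delta\in(0,1)$. Let $n\to\infty$ and $n\le T\le N^{O(1)}$. If $T\le(1-\delta)T_*(n)$, then every receiver reads $n$ slots with probability $o(1)$. This remains true if it knows all $\kappa_i$ and all states before the last $n$ slots.
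\end{theorem}
\begin{proof}
\emph{1) A stretch with little learning.} Fix $c_0\in(0,\gamma-1/2)$, and put
\[
n'=\min\{n,\lfloor N^{c_0}\rfloor\},\quad b=n'+w,\quad K=\lfloor k^2/b\rfloor .
\]
Then $\ln n'\ge c\ln n$. By Lemma~\ref{lem:post}, for all $t\le w+T+k^2$,
\[
\E\fro{\hW^t}^2\le V:=(\ln n)^{1-\delta/2}.
\]
The martingale $\hW^t$ has orthogonal increments. Hence some deterministic $t_1=w+T+jb$ with $0\le j<K$ satisfies
\begin{equation}\label{eq:flat}
\E\fro{\hW^{t_1+b}-\hW^{t_1}}^2\le V/K .
\end{equation}
By Lemma~\ref{lem:mix}, the window may be shifted to end at $t_1+b$. Give the receiver all earlier reports as well, and write $\hW=\hW^{t_1}$.

\emph{2) Freezing the posterior.} Let $P$ be the law of $x^0,\dots,x^{t_1+b}$, averaged over $G$. Let $R$ agree with $P$ up to slot $t_1$, and afterwards draw $x^t$ with conditionally independent coordinates and mean $D\hW x^{t-1}$. Since $\hW$ is stochastic, these means have modulus at most $a_*<1$.

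Reveal the coordinates after slot $t_1$ one at a time, in chronological order. Let $\mathcal I$ be the information preceding $x_i^t$. By \eqref{eq:mu}, the conditional means of $x_i^t$ under $P$ and $R$ differ by
\[
a_i\ip{\E[W_i|\mathcal I]-\hW_i}{x^{t-1}}+\kappa_i\E\big[(\zeta_i^{t-1}-\kappa_i)m_i^{t-1}\big|\mathcal I\big].
\]
By Cauchy--Schwarz and Jensen, the first term has second moment at most $N\,\E\|\hW_i^{t_1+b}-\hW_i\|^2$. The second has second moment at most $4\E(m_i^{t-2}m_i^{t-1})^2\le N^{o(1)}/k^2$. The chain rule, \eqref{eq:kl}, and \eqref{eq:flat} give
\begin{align*}
\KL(P\|R)&\le Cb\big(NV/K+N^{1+o(1)}/k^2\big)\\
&\le N^{1+2c_0-2\gamma+o(1)}\to0 .
\end{align*}
By Pinsker's inequality, replacing $P$ by $R$ changes every success probability by $o(1)$.

\emph{3) The signal in one slot.} For $t>t_1$, conditional independence under $R$ gives
\[
\E_R\big[\|\hW x^t\|^2\,\big|\,x^{<t}\big]\le\fro{\hW}^2+a_*^2\|\hW\|^2\|\hW x^{t-1}\|^2 .
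\]
One has $\|W\|\le1+o(1)$ w.o.p.\ and $\|W\|\le\sqrt N$ always. The Jensen and Markov inequalities thus show that $a_*^2\|\hW\|^2\le a_*$ w.o.p., an event determined by slot $t_1$. Also, $\|\hW x^t\|^2\le N$ always. Iteration yields, for $t_1+w\le t\le t_1+b$,
\begin{equation}\label{eq:energy}
\E_R\|\hW x^t\|^2\le\frac V{1-a_*}+Na_*^w+o(1)\le CV .
\end{equation}

\emph{4) Hiding one transition.} Choose $\nu$ uniformly among the last $n'$ slots. Obtain $\theta$ from an independent uniform sequence $\tilde\theta$ by reversing its signs from slot $\nu$ onward. Then $\theta$ is uniform. Reveal $\tilde\theta$, which includes all states before the last $n$ slots. The receiver effectively sees $x$ with its signs reversed from slot $\nu$ onward, and reading $n$ slots identifies $\nu$.

Let $R_\nu$ be the law of this observation when $x\sim R$. The conditional mean under $R$ is odd in $x^{t-1}$. Thus $R_\nu$ and $R$ have the same transition laws except at slot $\nu$, where the mean is negated. By \eqref{eq:kl} and \eqref{eq:energy},
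\[
\KL(R_\nu\|R)\le C\,\E_R\|\hW x^{\nu-1}\|^2\le CV .
\]
The mutual information between $\nu$ and the observation is therefore at most $CV$. By Fano's inequality, $\nu$ is identified with probability at most
\[
\frac{CV+\ln2}{\ln n'}=O\big((\ln n)^{-\delta/2}\big)\to0 .\qedhere
\]
\end{proof}

\begin{corollary}[Unicity distance]
Let $1/2<\gamma<1$, $T\to\infty$, and $T\le N^{O(1)}$. For every fixed $\delta\in(0,1)$, the best probability of reading the entire window tends to one if $T\ge(1+\delta)T_*(k)$, and to zero if $T\le(1-\delta)T_*(k)$.
\end{corollary}
\begin{proof}
Apply Theorems~\ref{thm:ach} and~\ref{thm:conv} with $n=T$. If $T\ge k$, then $\ln\ln T=\ln\ln k+O(1)$. If $T<k$, then $T=o(T_*(T))$.
\end{proof}

\begin{remark}
Under the mean-field assumption of \cite[Theorem~1]{Ren}, the ESS depends on the sensing errors only through their mean. The threshold \eqref{eq:Tstar} depends only on their lower endpoint. Any fixed positive fraction of accurate sensors sets the leading-order listening time, and no fixed malicious ratio lengthens it.
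\end{remark}

\section{Conclusion}\label{sec:con}
This paper determined how long a receiver without topology information must listen to a swarm whose reports are individually unbiased. For synchronous neutral imitation in steady state on an ER graph with degree exponent in $(1/2,1)$, reading $n$ slots takes $(1+o(1))k^2\ln\ln n/[2(1-2\varepsilon_*)^4]$ observed slots, provided that the window contains those $n$ slots. An efficient rule attains this time while the links are still unrecoverable. For degree exponent in $(0,1/2)$, every growing window of at most polynomial length is readable. A misinformation ratio of one half therefore does not destroy the state sequence, but only delays its reading up to a global sign. The results are asymptotic and make no claim about small swarms. The critical exponent $1/2$, asynchronous updates, changing topologies, and nonzero selection intensity are not covered.

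\end{document}
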